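\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal rates for Bayesian reconstruction of a planar star-shaped
inclusion from finitely many measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately an inclusion can be recovered from $N$
linear measurements, chosen in advance, of data in white noise of level
$n^{-1/2}$. The setting is two-dimensional quantitative photoacoustic
tomography with one star-shaped inclusion of known centre and contrast, whose
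boundary has Sobolev smoothness $\delta>3/2$. We show that the minimax squared
$L^2$-risk, minimized over all choices of the measurements, is of exact order
\[
n^{-\frac{\delta}{\delta+1}}+(n\sqrt N)^{-\frac{\delta}{2\delta+1}}
+(nN)^{-\frac{\delta}{2\delta+2}}+N^{-\delta}.
\]
In particular, the rate that Afkham, Knudsen, Rasmussen and Tarvainen obtained
for continuous data is attainable if and only if
$N\gtrsim n^{2\delta/(\delta+1)}$, which is much larger than $n$. The upper
bound is attained by the posterior mean for a star-shaped Gaussian prior tuned
to $\delta$, $n$ and $N$. Dirichlet eigenfunctions are optimal measurements for
$N\ge n^{1/\delta}$, and elongated polar cells are optimal for smaller $N$.
\end{abstract}

\noindent Keywords: inverse problems, inclusion detection, minimax lower bound,
finitely many measurements, posterior consistency

\section{Introduction}
Many imaging problems ask for the shape of a region in which a coefficient
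differs from its background. In the Bayesian approach \cite{stuart}, one may
describe the boundary of this region by a Gaussian random function and take the
resulting distribution of images as the prior. The theory of posterior
consistency for nonlinear inverse problems \cite{monard,nickl} then gives rates
at which the reconstruction converges as the noise vanishes.

Afkham, Knudsen, Rasmussen and Tarvainen \cite{akrt} carried this out for
inclusions. For quantitative photoacoustic tomography (QPAT) and a star-shaped
inclusion with boundary in $H^\delta$, they proved that the squared $L^2$-error
of the posterior mean is at most of order $n^{-\delta/(\delta+1)}$ in
probability. Their theorem assumes that the whole absorbed energy density is
observed in white noise of level $n^{-1/2}$. Their computations use only its
first $N$ coefficients in the Dirichlet eigenbasis, which are the quantities
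delivered by series solutions of the acoustic problem. They report that a larger
$N$ makes sampling harder, and they point to the truncation when they note that
the observed rate differs from the theoretical one
\cite[Sections 6.1 and 6.5]{akrt}.

In this paper, we ask how large $N$ must be, what the rate is for smaller $N$,
and whether another basis would do better. We consider one planar star-shaped
inclusion with known centre and contrast, and known smoothness $\delta>3/2$. The
measurements are fixed before the data are seen. We obtain the following
results, which are collected in Table \ref{tab}.
\begin{itemize}
\item We prove a minimax lower bound that holds for \emph{every} system of $N$
linear measurements (Theorem \ref{thm:lower}). It shows that the rate of
\cite{akrt} requires $N\gtrsim n^{2\delta/(\delta+1)}$, although only about
$n^{1/(\delta+1)}$ numbers are needed to describe the boundary to that accuracy.
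\item We show that a posterior mean attains this bound up to a constant, for all
$n$ and $N$, when the measurements are chosen well (Theorems \ref{thm:eig} and
\ref{thm:opt}). The main step is a stability estimate for finitely many
measurements that is explicit in $N$.
\item We show that Dirichlet eigenfunctions are optimal for $N\ge n^{1/\delta}$.
For smaller $N$ they give the rate $N^{-\delta/2}$. This is sharp if the
diffusion coefficient is smooth near a point of the reference circle and $n$ is
at most polynomial in $N$, or if the problem is rotationally symmetric (Theorem
\ref{thm:floor}).
\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
Number of measurements & Best measurements & Dirichlet eigenfunctions\\ \hline
$N\ge n^{2\delta/(\delta+1)}$ & $n^{-\delta/(\delta+1)}$
 & $n^{-\delta/(\delta+1)}$\\
$n^{1/\delta}\le N\le n^{2\delta/(\delta+1)}$
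 & $(n\sqrt N)^{-\delta/(2\delta+1)}$ & $(n\sqrt N)^{-\delta/(2\delta+1)}$\\
$n^{1/(2\delta+1)}\le N\le n^{1/\delta}$ & $(nN)^{-\delta/(2\delta+2)}$
 & $N^{-\delta/2}$ $(*)$\\
$N\le n^{1/(2\delta+1)}$ & $N^{-\delta}$ & $N^{-\delta/2}$ $(*)$
\end{tabular}
\caption{Order of the minimax squared $L^2$-risk. The entries $(*)$ are always
upper bounds, and are lower bounds under the additional assumptions of Theorem
\ref{thm:floor}.}
\label{tab}
\end{table}

The threshold for $N$ has a geometric meaning. The smallest detectable feature
of the boundary is a sliver of length $1/m$ and width $m^{-\delta}$, where
$m=n^{1/(\delta+1)}$. Its position and direction are unknown. The lower bound
says that no fixed system of measurements sees such slivers more economically
than a grid that resolves their width in both directions, and this grid has
$m^{2\delta}$ cells.

The exponent $\delta/(\delta+1)$ is the classical minimax exponent for smooth
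boundaries in directly observed images \cite{kt,mt}. It is attained or nearly
attained by Bayesian, Gibbs and neural network procedures \cite{lg,sm,ko}. Edge
estimation from tomographic or blurred data is studied in \cite{cd,gz}. In these
works the number of measurements is not a parameter separate from the noise
level. For finitely many measurements, the closest results known to us are those
of Cohen, Dolbeault, Mula and Somacal \cite{cdms} and of Cohen, Mula and Somacal
\cite{cms}. The latter paper recovers a $C^s$ interface from $N$ square cell
averages with $L^1$-error of order $N^{-s/2}$, which corresponds to the entries
$(*)$. Algebraic recovery of edges from finitely many Fourier coefficients is
treated in \cite{oj,lyb}. Stability of nonlinear inverse problems under finitely
many measurements is proved in \cite{as,aas} for finite-dimensional unknowns. We
do not know of an earlier sharp joint rate in $n$ and $N$ over all measurement
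systems, even for directly observed images.

Several tools are borrowed. Averaging over a prior to obtain a lower bound for
all measurement matrices is used for sparse vectors in \cite{cdav}. We combine
this principle with a Fourier estimate for randomly sheared slivers, and we
control a remainder by the overlap argument of C\'ordoba \cite{cordoba}. The
passage from stability to posterior consistency follows \cite{monard,akrt}.

Section \ref{sec:setting} describes the model. Section \ref{sec:lower} proves
the lower bound. Section \ref{sec:post} proves posterior consistency under a
condition on the measurements, and Section \ref{sec:spaces} verifies that
condition for eigenfunctions and polar cells. Section \ref{sec:concl} concludes,
and the appendices contain the remaining proofs.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner
product of $L^2(D)$, and $\|\cdot\|_p$ for the $L^p$-norm on the domain of the
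function in question. The positive constants $c$ and $C$ may change from line to
line. They may depend on the fixed quantities
$D,\mu,g,\kappa_1,\kappa_2,r_0,\rho,\delta,R$ introduced below, but never on
$n$, $N$ or the measurements. The symbols $\gtrsim$ and $\asymp$ hide such
constants.

\section{The inverse problem with finitely many measurements}\label{sec:setting}

\subsection{Star-shaped set parametrization}
Let $D\subset\R^2$ be a bounded smooth domain. Fix $r_0,\rho>0$ such that $D$
contains the closed disc $\{|x|\le r_0e^{3\rho}\}$. We use the coordinates
\[
x=r_0e^t(\cos\vartheta,\sin\vartheta),\qquad
\vartheta\in\T=\R/2\pi\mathbb Z,\quad t\in\R,
\]
in which $dx=r_0^2e^{2t}\,d\vartheta\,dt$. We call $\{t=0\}$ the reference
circle and write $\mathcal Z=\{|t|\le3\rho\}$. For $\theta\in C(\T)$ and fixed
$\kappa_1,\kappa_2>0$, let
\[
A(\theta)=\{t\le\theta(\vartheta)\}\cup\{0\},\qquad
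\Phi(\theta)=(\kappa_1\one_{A(\theta)}+\kappa_2)|_D .
\]
This is the parametrization of \cite[Section 4.1]{akrt} with reference radius
$r_0$. Integration along rays gives
\begin{equation}\label{eq:Phi}
c\int_\T\min(|\theta_1-\theta_2|,2\rho)\,d\vartheta
\le\|\Phi(\theta_1)-\Phi(\theta_2)\|^2
=\kappa_1\|\Phi(\theta_1)-\Phi(\theta_2)\|_1\le C\|\theta_1-\theta_2\|_1,
\end{equation}
where the first inequality requires $\|\theta_2\|_\infty\le\rho$.

Let $\{\varphi_\ell\}_{\ell\in\mathbb Z}$ be the real trigonometric orthonormal
basis of $L^2(\T)$, and let
$\|\sum_\ell y_\ell\varphi_\ell\|_{H^\delta}^2=\sum_\ell(1+\ell^2)^\delta y_\ell^2$.
Throughout the paper, $\delta>3/2$ and $R>0$ are fixed, and the ground truth
belongs to
\[
\F=\{\theta\in H^\delta(\T):\ \|\theta\|_{H^\delta}\le R,\
\|\theta\|_\infty\le\rho\}.
\]
This set is bounded in $C^1(\T)$.

\subsection{Quantitative photoacoustic tomography}
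Let the diffusion coefficient $\mu$ be known, measurable, and bounded above and
below by positive constants. Let $g\in H^{3/2}(\partial D)$ also be bounded
above and below by positive constants. For an absorption coefficient $\gamma$,
let $u_\gamma\in H^1(D)$ solve
\[
-\nabla\cdot\mu\nabla u_\gamma+\gamma u_\gamma=0\ \text{ in }D,\qquad
u_\gamma=g\ \text{ on }\partial D .
\]
The forward map is $\G(\gamma)=\gamma u_\gamma$, and we put $G=\G\circ\Phi$. We
denote by $S_\gamma$ the inverse of $-\nabla\cdot\mu\nabla+\gamma$ with zero
Dirichlet data.

\begin{lemma}\label{lem:pde}
There is $\alpha\in(0,1)$ such that the following holds for all measurable
$\gamma,\gamma_1,\gamma_2$ with values in $[\kappa_2,\kappa_1+\kappa_2]$.
\begin{enumerate}
\item[(i)] $c\le u_\gamma\le C$ and $\|u_\gamma\|_{C^\alpha(\overline D)}\le C$.
\item[(ii)] $c\|\gamma_1-\gamma_2\|\le\|\G(\gamma_1)-\G(\gamma_2)\|
\le C\|\gamma_1-\gamma_2\|$.
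\item[(iii)] For $f=(\gamma_1-\gamma_2)u_{\gamma_1}$ we have
$\G(\gamma_1)-\G(\gamma_2)=f-\gamma_2S_{\gamma_2}f$ and
$\|S_{\gamma_2}f\|\le C\|f\|_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (ii) is \cite[Lemmas 5.1 and 5.2]{akrt}, and (i) is established in the
proof of the second of these lemmas. Subtracting the two equations gives
$u_{\gamma_1}-u_{\gamma_2}=-S_{\gamma_2}f$, which proves the identity in (iii).
The operator $S_{\gamma_2}$ is symmetric, and it is uniformly bounded from $L^2$
to $L^\infty$ by \cite[Theorem 8.16]{gt}. The bound in (iii) follows by duality.
\end{proof}

Except in Theorem \ref{thm:floor}, we use nothing about $\G$ beyond this lemma.
The other results therefore also hold for direct observation of the image, where
$u_\gamma=1$ and $S_\gamma=0$.

\subsection{Observation model}
A \emph{measurement space} is a finite-dimensional subspace $V\subset L^2(D)$.
Given an orthonormal basis $\{v_k\}$ of $V$, we observe
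\begin{equation}\label{eq:obs}
Y_k=\langle G(\theta),v_k\rangle+n^{-1/2}\xi_k,\qquad k=1,\dots,\dim V,
\end{equation}
with independent standard normal $\xi_k$. Applying any $N$ bounded linear
functionals on $L^2(D)$ to the continuous observation of \cite{akrt} gives an
experiment equivalent to \eqref{eq:obs} with $\dim V\le N$.

Let $P_V$ be the orthogonal projection onto $V$. We identify $Y$ with
$\sum_kY_kv_k\in V$, write $\E_\theta$ for expectation under \eqref{eq:obs}, and
set
\[
d_V(\theta_1,\theta_2)=\|P_V(G(\theta_1)-G(\theta_2))\| .
\]
For $f=(\Phi(\theta_1)-\Phi(\theta_2))u_{\Phi(\theta_1)}$, Lemma \ref{lem:pde}
and \eqref{eq:Phi} give
\begin{equation}\label{eq:local}
\big|\,d_V(\theta_1,\theta_2)-\|P_Vf\|\,\big|\le C\|f\|_1
\le C\|\theta_1-\theta_2\|_1 .
\end{equation}
The minimax risk is
\[
\mathcal R_n(V)=\inf_{\hat\gamma}\,\sup_{\theta\in\F}\,
\E_\theta\|\hat\gamma(Y)-\Phi(\theta)\|^2,
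\]
where the infimum is over all measurable $\hat\gamma:V\to L^2(D)$. For
$n,N\in\mathbb N$, the rates are expressed through
\begin{equation}\label{eq:mstar}
m_*=\min\Big\{n^{\frac1{\delta+1}},\ (n\sqrt N)^{\frac1{2\delta+1}},\
(nN)^{\frac1{2\delta+2}},\ N\Big\}.
\end{equation}
The four terms attain the minimum in the four rows of Table \ref{tab}, in this
order.

\section{A lower bound for all measurement spaces}\label{sec:lower}
We first construct a random family of boundaries. Fix a nonzero
$\phi\in C_c^\infty((0,1))$ with $0\le\phi\le1$ whose superlevel sets are
intervals. For $m\in\mathbb N$ and $s\in[0,1]$, let
\[
\phi_j(\vartheta)=\phi\big(m(\vartheta-s)-j+1\big),\qquad j=1,\dots,m .
\]
These functions have disjoint supports in the arc $[0,2]\subset\T$. For
$\omega\in\R^m$, with $|\omega|_p$ its $\ell^p$-norm,
\begin{equation}\label{eq:bumps}
\Big\|\sum_j\omega_j\phi_j\Big\|_{H^\delta}\le Cm^{\delta-1/2}|\omega|_2,\qquad
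\Big\|\sum_j\omega_j\phi_j\Big\|_1\ge cm^{-1}|\omega|_1 .
\end{equation}
The first bound follows from disjointness for integer orders, and by
interpolation for the other orders.

Fix $\chi\in C^\infty(\T)$ with $\chi(\vartheta)=\vartheta$ on $[0,2]$. Let
$(a,b,s)$ be uniformly distributed on $[-c_0,c_0]^2\times[0,1]$, and write $\E$
for expectation over it. Define
\[
\theta_\omega=a+b\chi+\epsilon\sum_{j=1}^m\omega_j\phi_j,\qquad
\epsilon=c_0m^{-\delta},\quad\omega\in\{0,1\}^m .
\]
By \eqref{eq:bumps}, we can fix $c_0\in(0,1]$, independently of $m$, so that
always $\theta_\omega\in\F$. Let $\omega^j$ be $\omega$ with its $j$th entry
flipped. The images $\Phi(\theta_\omega)$ and $\Phi(\theta_{\omega^j})$ differ
exactly on the sliver
\[
T_j=\{(\vartheta,t):\ \vartheta\in[0,2],\
0<t-a-b\vartheta\le\epsilon\phi_j(\vartheta)\}.
\]
The slivers are disjoint and have area of order $\epsilon/m$. The variables
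$(a,b,s)$ randomize their position and direction.

\begin{theorem}\label{thm:lower}
There is $c>0$ such that $\mathcal R_n(V)\ge c\,m_*^{-\delta}$ for all
$n,N\in\mathbb N$ and every measurement space $V$ with $\dim V\le N$.
\end{theorem}
\begin{proof}
The total variation distance between the laws of $Y$ under $\theta_1$ and
$\theta_2$ is at most $\frac12\sqrt n\,d_V(\theta_1,\theta_2)$. Integrate the
inequality $x^2+y^2\ge\frac12(x-y)^2$ against the minimum of the two densities.
For any estimator and any measurable $T\subset D$, this gives
\begin{equation}\label{eq:twopoint}
\sum_{i=1}^2\E_{\theta_i}\|\hat\gamma-\Phi(\theta_i)\|_{L^2(T)}^2\ge
\tfrac12\|\Phi(\theta_1)-\Phi(\theta_2)\|^2_{L^2(T)}
\Big(1-\tfrac12\sqrt n\,d_V(\theta_1,\theta_2)\Big)_+ .
\end{equation}

Let $m_0$ be the minimum of the first three terms in \eqref{eq:mstar}, and let
$m=\lceil C_*m_0\rceil$. If the constant $C_*$ is large, Lemma \ref{lem:sliver}
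below gives $n\,\E\,d_V(\theta_\omega,\theta_{\omega^j})^2\le1$ for all $\omega$
and $j$. As in Assouad's method \cite[Section 2.7]{tsybakov}, we apply
\eqref{eq:twopoint} on each $T_j$ and average:
\[
\E\,2^{-m}\sum_\omega\E_{\theta_\omega}\|\hat\gamma-\Phi(\theta_\omega)\|^2
\ge\frac{c\epsilon}m\sum_{j=1}^m2^{-m}\sum_\omega
\Big(1-\tfrac12\sqrt n\,\E\,d_V(\theta_\omega,\theta_{\omega^j})\Big)
\ge\frac{c\epsilon}2 .
\]
Hence $\mathcal R_n(V)\ge cm_0^{-\delta}$.

Next, apply Lemma \ref{lem:bu} below with $\ell=N$ and $F=P_VG$. It gives
$\pm\theta\in\F$ with $d_V(\theta,-\theta)=0$ and $\|\theta\|_1\ge cN^{-\delta}$.
By \eqref{eq:Phi} and \eqref{eq:twopoint}, $\mathcal R_n(V)\ge cN^{-\delta}$.
\end{proof}

The distribution of $\theta_\omega$ does not depend on $V$. The bound
$cm_0^{-\delta}$ therefore also holds when $V$ is drawn at random, independently
of the data.

\subsection{Visibility of a random sliver}

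\begin{lemma}\label{lem:sliver}
If $\dim V\le N$, then for all $m$, $j$ and $\omega\in\{0,1\}^m$,
\[
\E\,d_V(\theta_\omega,\theta_{\omega^j})^2\le
C\min\big\{m^{-\delta-1},\ \sqrt N\,m^{-2\delta-1},\ N\,m^{-2\delta-2}\big\}.
\]
\end{lemma}
\begin{proof}
Put $h=1/m\ge\epsilon$, $T=T_j$ and $\sigma=s+(j-1)h$. The variable $\sigma$ is
uniform on an interval of length one. We may assume that $\omega_j=1$. The
function $f$ in \eqref{eq:local} is then $\kappa_1u\one_T$, where
$u=u_{\Phi(\theta_\omega)}$.

We work in the $(\vartheta,t)$-plane. The sliver lies in
$\Omega=[0,2]\times[-\rho,\rho]$. Multiplication by $r_0e^t$ is an isometry from
$L^2(\Omega,dx)$ onto $L^2(\Omega,d\vartheta\,dt)$. Restrict the elements of $V$
to $\Omega$ and apply this isometry. Let $P$ be the orthogonal projection onto
the resulting space, and let $\{w_i\}$ be an orthonormal basis of it. There are
at most $N$ functions $w_i$, and we extend them by zero. Restriction does not
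increase norms, so \eqref{eq:local} gives
\begin{equation}\label{eq:reduce}
d_V(\theta_\omega,\theta_{\omega^j})\le\|P(q\one_T)\|_2+C\epsilon h,\qquad
q=\kappa_1r_0e^tu .
\end{equation}
The weight $q$ is random, but $\|q\|_{C^\alpha(\Omega)}\le C$ by Lemma
\ref{lem:pde}(i).

\emph{Step 1: arbitrary bounded weights.} Suppose that $x=(x_1,x_2)$ and
$y=(y_1,y_2)$ both lie in $T$. Then $\sigma$ lies in an interval of length $h$
determined by $x$. Given $b$, the variable $a$ lies in an interval of length
$\epsilon$. Moreover,
\[
|(x_2-y_2)-b(x_1-y_1)|\le\epsilon .
\]
The last inequality forces $|x-y|\le2|x_1-y_1|+\epsilon\le3h$. It also confines
$b$ to a set of measure at most
$\min(2,2\epsilon/|x_1-y_1|)\le C\epsilon/(\epsilon+|x-y|)$. Therefore
\begin{equation}\label{eq:overlap}
\Pr(x,y\in T)\le\frac{C\epsilon^2h}{\epsilon+|x-y|}\,\one_{|x-y|\le3h} .
\end{equation}

Let $\psi$ be any random function with $|\psi|\le\one_T$. Then
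$\|P\psi\|_2^2\le|T|\le\epsilon h$. The Cauchy--Schwarz inequality and
\eqref{eq:overlap} with $x=y$ give
\[
\E\Big(\int\psi w_i\Big)^2\le\epsilon h\int w_i(x)^2\Pr(x\in T)\,dx
\le C\epsilon^2h^2 .
\]
Thus
\begin{equation}\label{eq:easy}
\E\|P\psi\|_2^2\le C\min\{\epsilon h,\ \epsilon^2h^2N\}.
\end{equation}
The kernel $\sum_iw_i(x)w_i(y)$ has norm at most $\sqrt N$ in
$L^2(\Omega\times\Omega)$. Pairing it with $\E[\psi(x)\psi(y)]$ and using
\eqref{eq:overlap}, we also obtain
\begin{equation}\label{eq:cordoba}
\E\|P\psi\|_2^2\le\sqrt N\Big(\iint_{\Omega\times\Omega}
\Pr(x,y\in T)^2\,dx\,dy\Big)^{1/2}\le C\epsilon^2h\sqrt{N\log(2/\epsilon)} .
\end{equation}

\emph{Step 2: constant weights.} We remove the logarithm for $\psi=\one_T$. Let
\[
T^b=\{0<t-b\vartheta\le\epsilon\phi(\vartheta/h)\},
\]
so that $T=(\sigma,a+b\sigma)+T^b$. Given $b$, the translation vector has a
bounded density on $\R^2$. With $\hat w(k)=\int w(x)e^{-ik\cdot x}dx$, we have
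$\widehat{\one_{T^b}}(k)=\widehat{\one_{T^0}}(k_1+bk_2,k_2)$. Integrating over
all translations and using Plancherel's theorem gives
\[
\E\|P\one_T\|_2^2\le C\int_{\R^2}\Gamma(k)\sum_i|\hat w_i(k)|^2\,dk,\qquad
\Gamma(k)=\int_{-1}^1\big|\widehat{\one_{T^0}}(k_1+bk_2,k_2)\big|^2\,db .
\]
The section of $T^0$ at height $t$ is an interval of length at most $h$, and it
is empty unless $0<t\le\epsilon$. Hence
$|\widehat{\one_{T^0}}(k)|\le\epsilon\min(h,2/|k_1|)$. If $|k_1|\le2|k_2|$, then
\[
\Gamma(k)\le\frac{\epsilon^2}{|k_2|}\int_\R\min(h,2/|y|)^2\,dy
=\frac{8\epsilon^2h}{|k_2|}.
\]
If $|k_1|>2|k_2|$, then $|k_1+bk_2|\ge|k_1|/2$, so
$\Gamma(k)\le8\epsilon^2h/|k_1|$. In both cases $\Gamma(k)\le C\epsilon^2h/|k|$.

By Bessel's inequality, $\sum_i|\hat w_i(k)|^2\le|\Omega|$ for every $k$. By
Plancherel's theorem, the integral of this sum is at most $4\pi^2N$. We use the
first bound for $|k|\le\sqrt N$ and the second for $|k|>\sqrt N$:
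\begin{equation}\label{eq:fourier}
\E\|P\one_T\|_2^2\le C\epsilon^2h\Big(\int_{|k|\le\sqrt N}\frac{dk}{|k|}
+\frac N{\sqrt N}\Big)\le C\epsilon^2h\sqrt N .
\end{equation}

\emph{Step 3: conclusion.} Let $q_0=q(\sigma,a+b\sigma)$. Then $|q_0|\le C$, and
$|q-q_0|\le Ch^\alpha$ on $T$. Apply \eqref{eq:fourier} to $q_0\one_T$ and
\eqref{eq:cordoba} to $(q-q_0)\one_T$. Since $\epsilon=c_0h^\delta$,
\[
\E\|P(q\one_T)\|_2^2\le C\epsilon^2h\sqrt N
\Big(1+h^{2\alpha}\sqrt{\log(2/\epsilon)}\Big)\le C\epsilon^2h\sqrt N .
\]
Together with \eqref{eq:easy}, this gives
$\E\|P(q\one_T)\|_2^2\le C\min\{\epsilon h,\epsilon^2h\sqrt N,\epsilon^2h^2N\}$.
The minimum is at least $\epsilon^2h^2$, so the lemma follows from
\eqref{eq:reduce}.
\end{proof}

\subsection{Inclusions with identical data}

\begin{lemma}\label{lem:bu}
Let $I\subset\T$ be an open arc. There is $c_I>0$ with the following property.
For every $\ell\in\mathbb N$ and every continuous $F:C(\T)\to\R^\ell$, there is
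$\theta\in\F$, supported in $I$, such that
\[
F(\theta)=F(-\theta),\qquad\|\theta\|_1\ge c_I\ell^{-\delta},\qquad
\|\theta\|_\infty\le\ell^{1/2-\delta}.
\]
\end{lemma}
\begin{proof}
Let $m=2\ell+2$. By Kashin's theorem \cite{kashin}, $\R^m$ has a subspace of
dimension $\ell+1$ on which $|\omega|_1\ge c\sqrt m\,|\omega|_2$, with an
absolute constant $c$. Move the bumps $\phi_j$ into $I$ by a fixed affine change
of variable. This changes only the constants in \eqref{eq:bumps}.

For $\omega$ in the subspace with $|\omega|_2=\sqrt m$, put
$\theta=c_1m^{-\delta}\sum_j\omega_j\phi_j$. If $c_1=c_1(I)$ is small, then
$\theta\in\F$ and both norm bounds hold, by \eqref{eq:bumps} and
$|\omega|_\infty\le\sqrt m$. These $\omega$ form an $\ell$-dimensional sphere.
The Borsuk--Ulam theorem gives one for which $F(\theta)=F(-\theta)$.
\end{proof}

\section{Posterior consistency with finitely many measurements}\label{sec:post}
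We describe a measurement space by a radial resolution $J$ and an angular
resolution $L$. The following condition takes the place of the forward and
inverse continuity assumed in \cite[Condition 2]{akrt}.

\begin{condition}[On the measurement spaces]\label{cond}
Let $\mathcal V$ be a family of measurement spaces, each equipped with numbers
$1\le J\le L$. For every $B>0$ there are $C_B$ and $J_B$ with the following
property. Let $V\in\mathcal V$, let $\|\theta_1\|_{C^1},\|\theta_2\|_{C^1}\le B$,
and write $w=\theta_1-\theta_2$ and $d=d_V(\theta_1,\theta_2)$. Then
\begin{equation}\label{eq:fwd}
d^2\le C_B\min\{\|w\|_\infty,\ J\|w\|_\infty^2\}.
\end{equation}
If, in addition, $J\ge J_B$ and $\|\theta_2\|_\infty\le\rho$, then
\begin{equation}\label{eq:inv}
\|w\|_1\le C_B\big(d^2+J^{-1/2}d+L^{-1}\|w'\|_1+L^{-\delta}\big).
\end{equation}
\end{condition}

For real $m\ge1$, let the prior $\Pi_m$ be the distribution of
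\[
\theta=m^{-1/2}Z,\qquad
Z=\sum_{\ell\in\mathbb Z}(1+\ell^2)^{-\delta/2}Z_\ell\,\varphi_\ell,
\]
with independent standard normal $Z_\ell$. Since $\delta>3/2$, this is a
Gaussian measure on $C^1(\T)$. Its reproducing kernel Hilbert space (RKHS) is
$H^\delta(\T)$ with norm $\sqrt m\,\|\cdot\|_{H^\delta}$. The posterior and the
posterior mean of the image are
\[
\Pi_m(d\theta\,|\,Y)\propto\exp\Big(-\frac n2\|Y-P_VG(\theta)\|^2\Big)
\Pi_m(d\theta),\qquad
\bar\gamma=\int\Phi(\theta)\,\Pi_m(d\theta\,|\,Y).
\]
We choose
\begin{equation}\label{eq:m}
m=\min\big\{n^{\frac1{\delta+1}},\ (nJ)^{\frac1{2\delta+1}}\big\},
\qquad\text{so that}\qquad r^2:=\frac mn=\min\{m^{-\delta},\ Jm^{-2\delta}\}.
\end{equation}
For $J\ge n^{\delta/(\delta+1)}$ this is the scaling used in \cite{akrt}. For
smaller $J$ the prior is shrunk less.

\begin{theorem}\label{thm:post}
Suppose that $\mathcal V$ satisfies Condition \ref{cond}. There are $J_0$ and
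$C$ such that for all $n\in\mathbb N$, all $V\in\mathcal V$ with $J\ge J_0$, all
$\theta_0\in\F$, and $m$ as in \eqref{eq:m},
\[
\E_{\theta_0}\Pi_m\Big(\|\Phi(\theta)-\Phi(\theta_0)\|^2>C\min(m,L)^{-\delta}
\,\Big|\,Y\Big)\le4e^{-m}
\]
and
\[
\E_{\theta_0}\|\bar\gamma-\Phi(\theta_0)\|^2\le C\min(m,L)^{-\delta}.
\]
\end{theorem}
\begin{proof}
For $M>0$, define
\begin{equation}\label{eq:sieve}
\mathcal B_m=\{\theta\in C^1(\T):\|\theta\|_\infty\le m^{-\delta},\
\|\theta'\|_\infty\le m^{1-\delta}\},\qquad
\Theta_m=\mathcal B_m+\{\|\theta\|_{H^\delta}\le M\}.
\end{equation}
Take $M$ and $C_0$ from Lemma \ref{lem:test} below. It suffices to consider
$\theta\in\Theta_m$ with $d=d_V(\theta,\theta_0)\le C_0r$. The sets $\Theta_m$
are bounded in $C^1(\T)$ uniformly in $m$. By \eqref{eq:m} we have
$d^2+J^{-1/2}d\le Cm^{-\delta}$. Thus \eqref{eq:inv} gives, for
$w=\theta-\theta_0$,
\begin{equation}\label{eq:absorb}
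\|w\|_1\le C\big(m^{-\delta}+L^{-\delta}+L^{-1}\|w'\|_1\big).
\end{equation}

For $y\in H^\delta(\T)$ and $k\ge1$ we have
\begin{equation}\label{eq:interp}
\|y'\|_1\le C\big(k\|y\|_1+k^{1-\delta}\|y\|_{H^\delta}\big).
\end{equation}
To see this, apply Bernstein's inequality in $L^1$ to the de la Vall\'ee Poussin
mean of $y$ of order $\lceil k\rceil$, and bound the derivative of the remainder
in $L^2$.

Write $w=y_0+y$ with $y_0\in\mathcal B_m$ and $\|y\|_{H^\delta}\le M+R$. Then
\[
L^{-1}\|w'\|_1\le CL^{-1}\big(m^{1-\delta}+k\|w\|_1+km^{-\delta}
+k^{1-\delta}\big).
\]
Take $k=c_1L$, with $c_1$ so small that the term containing $\|w\|_1$ can be
absorbed into the left side of \eqref{eq:absorb}. We have $k\ge1$ if $J_0$ is
large. Since $L^{-1}m^{1-\delta}\le\min(m,L)^{-\delta}$, we obtain
$\|w\|_1\le C\min(m,L)^{-\delta}$. The first claim now follows from
\eqref{eq:Phi}. The second follows from Jensen's inequality, because $\Phi$ is
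bounded and $e^{-m}\le Cm^{-\delta}$.
\end{proof}

\subsection{Small ball, excess mass and metric entropy}

\begin{lemma}\label{lem:prior}
There is $C_1$ such that $\Pi_m(\theta_0+\mathcal B_m)\ge e^{-C_1m}$ for all
$m\ge1$ and $\theta_0\in\F$. For every $C_2$ there are $M$ and $C_3$ such that,
for all $m\ge1$, we have $\Pi_m(\Theta_m^c)\le e^{-C_2m}$, and $\Theta_m$ is a
union of at most $e^{C_3m}$ sets of $\|\cdot\|_\infty$-diameter at most
$4m^{-\delta}$.
\end{lemma}
\begin{proof}
For $s>1/2$, a ball of $H^s(\T)$ has metric entropy $O(\epsilon^{-1/s})$ at
radius $\epsilon$ in the supremum norm \cite[Lemma A.2]{akrt}. If the RKHS unit
ball of a centred Gaussian element $X$ of $C(\T)$ satisfies this bound, then
\[
-\log\Pr(\|X\|_\infty\le\epsilon)\le C\epsilon^{-2/(2s-1)},\qquad0<\epsilon\le1,
\]
by \cite[Theorem 1.2]{ll}. Apply this to $Z$ with $s=\delta$ and to $Z'$ with
$s=\delta-1$, in both cases with $\epsilon=m^{1/2-s}$. Each of the two
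constraints defining $\mathcal B_m$ then has prior probability at least
$e^{-Cm}$. Both are convex and symmetric, so the Gaussian correlation inequality
\cite{royen} gives $\Pi_m(\mathcal B_m)\ge e^{-C'm}$.

A shift by $\theta_0$ reduces this probability at most by the factor
$e^{-mR^2/2}$ \cite[Corollary 2.6.18]{gn}. Borell's inequality
\cite[Theorem 2.6.12]{gn} gives
$\Pi_m(\Theta_m^c)\le\exp(-(M-\sqrt{2C'})^2m/2)$ for $M\ge\sqrt{2C'}$. The last
claim follows from the entropy bound with $s=\delta$ and $\epsilon=m^{-\delta}$.
\end{proof}

\subsection{Consistency on the forward level}
The next lemma follows from the testing argument of \cite{ggv}. We need it
uniformly in $V$ and $\theta_0$, so we give the proof in Appendix
\ref{app:test}.

\begin{lemma}\label{lem:test}
Under Condition \ref{cond} there are $M$ and $C_0$ such that for all $n$, all
$V\in\mathcal V$ and all $\theta_0\in\F$, with $m$ and $r$ as in \eqref{eq:m},
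\[
\E_{\theta_0}\Pi_m\big(\theta\notin\Theta_m\ \text{ or }\
d_V(\theta,\theta_0)>C_0r\,\big|\,Y\big)\le4e^{-m}.
\]
\end{lemma}

\section{Measurement spaces for inclusions}\label{sec:spaces}
We apply Theorem \ref{thm:post} to two families.

\emph{Dirichlet eigenfunctions.} Let $E_N$ be the span of the first $N$
eigenfunctions of the Dirichlet Laplacian $-\Delta_D$, as in
\cite[Section 6.1]{akrt}. We set $J=L=\sqrt N$. We write $K^2$ for the $N$th
eigenvalue, so that $K\asymp\sqrt N$ by Weyl's law.

\emph{Polar cells.} Let $R_D=\sup_{x\in D}|x|$. For integers $1\le J\le L$,
divide the disc of radius $R_D$ into $J$ rings of equal width and $L$ equal
sectors. Let $V_{J,L}$ be the span of the indicator functions of those cells
that are contained in $D$. Its dimension is at most $JL$, and every cell has
diameter at most $C/J$.

\subsection{Stability estimates}
The inverse estimate is proved by testing against an averaged sign of $w$,
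supported near the region between the two boundaries. For cells this amounts to
summing along sectors, which resembles the use of oriented stencils in
\cite{cms}. The final compactness step is of the kind used in \cite{as,aas}.

\begin{lemma}\label{lem:stab}
The families $\{E_N\}$ and $\{V_{J,L}\}$ satisfy Condition \ref{cond}.
\end{lemma}
\begin{proof}
Constants in this proof may depend on $B$. Let $f$ be as in \eqref{eq:local},
and put $W=\|w\|_1$. The function $f$ is bounded and vanishes outside the region
$T$ between the graphs of $\theta_1$ and $\theta_2$.

\emph{Step 1: the forward estimate.} Lemma \ref{lem:pde}(ii) and \eqref{eq:Phi}
give $d^2\le C\|w\|_\infty$. By \eqref{eq:local}, it remains to prove that
\begin{equation}\label{eq:fwd2}
\|P_Vf\|^2\le CJ\|w\|_\infty\|f\|_1 .
\end{equation}
The set $T$ is bounded away from the origin, and each ray from the origin meets
it in a segment of length at most $C\|w\|_\infty$.

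Let $V=V_{J,L}$. A cell that meets $T$ has area at least $c/(JL)$, and its
intersection with $T$ has area at most $C\|w\|_\infty/L$. Hence
$\|P_Vf\|_\infty\le CJ\|w\|_\infty$, which gives \eqref{eq:fwd2}.

Let $V=E_N$. The spectral theorem and the domination of the Dirichlet heat
kernel by the free heat kernel give
\[
\|P_Vf\|^2\le3\langle e^{\Delta_D/K^2}f,f\rangle
\le C\|f\|_1\sup_xK^2\int_Te^{-K^2|x-y|^2/4}\,dy .
\]
A square of side $1/K$ meets $T$ in area at most $C\|w\|_\infty/K$. Summing over
a tiling by such squares gives \eqref{eq:fwd2}.

\emph{Step 2: a test function.} From now on let $\|\theta_2\|_\infty\le\rho$. We
claim that there is a constant $C_\sharp$ with the following property. If $J$ is
large enough and
\begin{equation}\label{eq:large}
\|w\|_\infty\le\rho,\qquad W\ge C_\sharp(L^{-1}\|w'\|_1+L^{-\delta}),
\end{equation}
then some $v\in V$ satisfies
\begin{equation}\label{eq:v}
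\langle f,v\rangle\ge cW,\qquad\|v\|^2\le C(W+J^{-1}).
\end{equation}

Here $T\subset\{|t|\le2\rho\}$. For a function $s=s(\vartheta)$, integration in
$t$ gives $\langle f,s\rangle=\int_\T wsq\,d\vartheta$, where the weight $q$
satisfies $c\le q\le C$ by Lemma \ref{lem:pde}(i). Let $\mathcal A$ be either
averaging over the $L$ sectors, in which case we put $h=2\pi/L$, or the moving
average over $[\vartheta-h,\vartheta+h]$. In both cases $\mathcal A$ is
symmetric and $\|w-\mathcal Aw\|_1\le h\|w'\|_1$.

Take $s=\mathcal A(\operatorname{sgn}w)$. Then $|s|\le1$, so $|w|-ws\ge0$, and
\[
\int_\T(|w|-ws)=\int_\T(w-\mathcal Aw)\operatorname{sgn}w\le h\|w'\|_1 .
\]
Consequently
\begin{equation}\label{eq:sign}
\langle f,s\rangle=\int_\T|w|q-\int_\T(|w|-ws)q\ge cW-Ch\|w'\|_1 .
\end{equation}

For $V=V_{J,L}$, use the sector average. Let $U$ be the union of the cells that
meet $T$, and put $v=s\one_U$. For large $J$ these cells lie in $D$, so $v\in V$.
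The graphs are Lipschitz and the cells have diameter at most $C/J$, so
\[
U\subset\{\min(\theta_1,\theta_2)-C/J\le t\le\max(\theta_1,\theta_2)+C/J\}.
\]
This bounds $\|v\|^2$ as required. Since $\langle f,v\rangle=\langle f,s\rangle$,
the other half of \eqref{eq:v} follows from \eqref{eq:sign} when $C_\sharp$ is
large.

For $V=E_N$, use the moving average with $h=H/K$, where the constant $H$ is
chosen below. For large $N$ we have $h\le\min(\rho,1)$. Let $I_\vartheta$ be the
closed interval with endpoints $\theta_1(\vartheta)$ and $\theta_2(\vartheta)$,
and put
\[
\psi(\vartheta,t)=s(\vartheta)\big(1-h^{-1}\operatorname{dist}(t,I_\vartheta)\big)_+ .
\]
This function equals $s$ on $T$ and is supported in $\mathcal Z$. It has
Lipschitz constant at most $C/h$ on $\R^2$, and $\|\psi\|^2\le C(W+h)$.

Let $v=\eta(2\sqrt{-\Delta_D}/K)\psi$, where $\eta$ is the cut-off of Appendix
\ref{app:wave}. Then $v\in E_N$ and $\|v\|\le\|\psi\|$. Lemma \ref{lem:wave}
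gives
\[
\|v-\beta_{K/2}*\psi\|\le CK^{-\delta},\qquad
\|\psi-\beta_{K/2}*\psi\|_\infty\le C/H .
\]
Since $\|f\|\le C$ and $\|f\|_1\le CW$, it follows from \eqref{eq:sign} that
\[
\langle f,v\rangle\ge cW-CW/H-CHK^{-1}\|w'\|_1-CK^{-\delta},
\]
with constants independent of $H$. Choosing first $H$ and then $C_\sharp$ large
proves \eqref{eq:v}.

\emph{Step 3: nearby boundaries.} Suppose that $\|w\|_\infty\le\tau$, where
$\tau\le\rho$. If the second inequality in \eqref{eq:large} fails, then
\eqref{eq:inv} holds trivially. Otherwise \eqref{eq:local} and \eqref{eq:v} give
\[
d\ge cW(W+J^{-1})^{-1/2}-CW .
\]
We have $W\le2\pi\tau$. Fix $\tau$ so small, and take $J$ so large, that the
second term is at most half of the first. Then $W^2\le Cd^2(W+J^{-1})$. Hence
$W\le C(d^2+J^{-1/2}d)$, which implies \eqref{eq:inv}.

\emph{Step 4: distant boundaries.} Suppose that $\|w\|_\infty>\tau$. Since $w$
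is $2B$-Lipschitz, \eqref{eq:Phi} and Lemma \ref{lem:pde}(ii) give
$\|G(\theta_1)-G(\theta_2)\|\ge c_\tau>0$. The set
$\{G(\theta):\|\theta\|_{C^1}\le B\}$ is relatively compact in $L^2(D)$ by the
Arzel\`a--Ascoli theorem. In both families, $P_V$ converges strongly to the
identity as $J\to\infty$, and the convergence is uniform on this set. Thus
$d\ge c_\tau/2$ for large $J$. As $W\le4\pi B$, we obtain $W\le Cd^2$.
\end{proof}

Combining \eqref{eq:inv} with \eqref{eq:interp} gives a finite-measurement
version of the stability estimate of \cite{akrt}. For all $N$ and all
$\theta_1,\theta_2\in\F$, with $d=d_{E_N}(\theta_1,\theta_2)$,
\[
\|\Phi(\theta_1)-\Phi(\theta_2)\|^2\le C\big(d^2+N^{-1/4}d+N^{-\delta/2}\big).
\]

\subsection{Rates for Dirichlet eigenfunctions}
Put
\[
m_E=\min\Big\{n^{\frac1{\delta+1}},\ (n\sqrt N)^{\frac1{2\delta+1}},\
\sqrt N\Big\}.
\]
The third term in \eqref{eq:mstar} is a weighted geometric mean of
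$(n\sqrt N)^{1/(2\delta+1)}$ and $\sqrt N$. Therefore $m_E=\min(m_*,\sqrt N)$,
and $m_E=m_*$ when $N\ge n^{1/\delta}$.

\begin{theorem}\label{thm:eig}
Let $V=E_N$, and let $m$ be given by \eqref{eq:m} with $J=\sqrt N$. For all
$n,N\in\mathbb N$, the posterior mean satisfies
\[
\sup_{\theta_0\in\F}\E_{\theta_0}\|\bar\gamma-\Phi(\theta_0)\|^2
\le Cm_E^{-\delta}.
\]
If $N\ge n^{1/\delta}$, no estimator based on any measurement space of dimension
at most $N$ improves on this bound by more than a constant factor.
\end{theorem}
\begin{proof}
For $\sqrt N\ge J_0$, apply Theorem \ref{thm:post} and Lemma \ref{lem:stab}. For
smaller $N$ the bound holds because $m_E\le J_0$ and $\Phi$ is bounded. The last
claim follows from Theorem \ref{thm:lower}.
\end{proof}

Below $N=n^{1/\delta}$, eigenfunctions are limited by their angular resolution.
The following result is proved in Appendix \ref{app:floor}.

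\begin{theorem}\label{thm:floor}
We have $\mathcal R_n(E_N)\asymp m_E^{-\delta}$ in each of the following cases.
\begin{enumerate}
\item[(i)] The coefficient $\mu$ is $C^\infty$ in a neighbourhood of some point
of the reference circle, and $n\le N^p$ for a fixed $p>0$. The constants may
depend on $p$.
\item[(ii)] The domain $D$ is a disc centred at the origin, $\mu$ is radial and
$g$ is constant. Here $n$ and $N$ are arbitrary.
\end{enumerate}
\end{theorem}

\subsection{Optimal measurements}
When $N$ is small, it pays to give up radial resolution for angular resolution.

\begin{theorem}\label{thm:opt}
For all $n,N\in\mathbb N$,
\[
\inf_{\dim V\le N}\mathcal R_n(V)\asymp m_*^{-\delta}\asymp
n^{-\frac{\delta}{\delta+1}}+(n\sqrt N)^{-\frac{\delta}{2\delta+1}}
+(nN)^{-\frac{\delta}{2\delta+2}}+N^{-\delta}.
\]
This order is attained by the posterior mean $\bar\gamma$, with $m$ as in
\eqref{eq:m}, for $V=E_N$ or for a suitable $V=V_{J,L}$.
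\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{thm:lower}. Let $J_0\in\mathbb N$ be the
constant of Theorem \ref{thm:post} for polar cells. If $m_*\le\sqrt N$ or
$N<J_0^2$, then $m_E\asymp m_*$ and Theorem \ref{thm:eig} applies. Otherwise put
\[
J=\max\{J_0,\lfloor N/m_*\rfloor\},\qquad L=\lfloor N/J\rfloor .
\]
Since $\sqrt N<m_*\le N$, we have $J_0\le J\le\sqrt N$, and hence $J\le L$.
Moreover $JL\le N$, $J\asymp N/m_*$ and $L\asymp m_*$. By \eqref{eq:mstar},
$n\ge m_*^{\delta+1}$ and $nJ\ge cnN/m_*\ge cm_*^{2\delta+1}$. Thus
$\min(m,L)\ge cm_*$, and Theorem \ref{thm:post} gives the upper bound.
\end{proof}

\begin{corollary}
Let $N=N(n)$. There are measurement spaces $V_n$ with $\dim V_n\le N(n)$ and
$\mathcal R_n(V_n)=O(n^{-\delta/(\delta+1)})$ if and only if
\[
\liminf_{n\to\infty}N(n)\,n^{-2\delta/(\delta+1)}>0 .
\]
In that case one can take $V_n=E_{N(n)}$.
\end{corollary}
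\begin{proof}
For necessity, compare the second term in Theorem \ref{thm:opt} with the first.
Sufficiency follows from Theorem \ref{thm:eig}.
\end{proof}

For example, the experiments in \cite{akrt} use a star-shaped prior with
$\delta=5/2$. For this smoothness, the continuous-data rate $n^{-5/7}$ requires
$N\gtrsim n^{10/7}$, and the best rate with $N=n$ is $n^{-5/8}$. These are
worst-case rates over $\F$, so they do not predict the error for a particular
phantom.

\section{Conclusions}\label{sec:concl}
We have determined the minimax risk for a planar star-shaped inclusion in QPAT,
optimized over $N$ linear measurements fixed in advance, up to constant factors.
The star-shaped Gaussian prior of \cite{akrt} is rate-optimal in every regime
once its scale and the measurements are chosen appropriately. The
continuous-data rate, however, costs $n^{2\delta/(\delta+1)}$ measurements in
any basis, and this cost approaches $n^2$ as the boundary becomes smoother.

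Several questions remain. The lower bound does not cover measurements chosen
sequentially, which could follow an estimate of the boundary. We have not shown
that the limit $N^{-\delta/2}$ for eigenfunctions persists outside the two cases
of Theorem \ref{thm:floor}. Adaptation to unknown $\delta$ and the extension to
three dimensions are also left open.

\appendix

\section{Spectral cut-offs}\label{app:wave}
Fix an even function $\eta\in C_c^\infty((-2,2))$ with $0\le\eta\le1$ and
$\eta=1$ on $[-1,1]$. For $K>0$, let $\beta_K$ be the function on $\R^2$ with
Fourier transform $\eta(|k|/K)$. Then $\beta_K=K^2\beta_1(K\,\cdot)$, where
$\beta_1$ is a real, even Schwartz function with integral one. The next lemma
uses the finite propagation argument of \cite{cgt}.

\begin{lemma}\label{lem:wave}
Let $\psi\in L^2(\R^2)$ be supported in $\mathcal Z$. For all $K>0$ and $j>0$,
\[
\big\|\eta(\sqrt{-\Delta_D}/K)\psi-\beta_K*\psi\big\|\le C_jK^{-j}\|\psi\| .
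\]
If $\psi$ is Lipschitz, then
$\|\psi-\beta_K*\psi\|_\infty\le CK^{-1}\operatorname{Lip}(\psi)$.
\end{lemma}
\begin{proof}
Both for the Dirichlet Laplacian and for the Laplacian on $\R^2$,
\[
\eta(\sqrt{-\Delta}/K)\psi=\frac1{2\pi}\int_\R K\hat\eta(Ks)
\cos(s\sqrt{-\Delta})\psi\,ds .
\]
By finite speed of propagation, the two waves $\cos(s\sqrt{-\Delta})\psi$
coincide for $|s|<\operatorname{dist}(\mathcal Z,\partial D)$. For all $s$ they
have norm at most $\|\psi\|$. The rapid decay of $\hat\eta$ gives the first
claim. The second follows from $\int|x||\beta_K(x)|\,dx\le C/K$.
\end{proof}

\section{Likelihood ratio tests}\label{app:test}
\begin{proof}[Proof of Lemma \ref{lem:test}]
Put $y_\theta=P_V(G(\theta)-G(\theta_0))$ and $\xi=\sum_k\xi_kv_k$. Under
$\theta_0$, the likelihood ratio of $\theta$ to $\theta_0$ is
\[
\Lambda_\theta=\exp\big(\sqrt n\langle\xi,y_\theta\rangle-n\|y_\theta\|^2/2\big).
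\]
On $\theta_0+\mathcal B_m$ we have $n\|y_\theta\|^2\le C_4m$ by \eqref{eq:fwd}
and \eqref{eq:m}, where $C_4$ does not depend on $M$. Jensen's inequality on
this set and Lemma \ref{lem:prior} give
\[
\int\Lambda_\theta\,d\Pi_m\ge\exp(-C_1m-C_4m/2+X),
\]
where $X$ is centred normal with variance at most $C_4m$. Hence the integral is
at least $e^{-C_5m}$ outside an event of probability at most $e^{-m}$, for a
constant $C_5$ independent of $M$.

Choose $M$ in Lemma \ref{lem:prior} for $C_2=C_5+1$. By \eqref{eq:fwd}, the sets
covering $\Theta_m$ have $d_V$-diameter at most $C_6r$. Let $C_0\ge4C_6$. From
each set that contains a point with $\|y_\theta\|>C_0r$, select one such point
$\theta_i$. Consider the test that rejects when
\[
\langle Y-P_VG(\theta_0),y_{\theta_i}\rangle>\tfrac12\|y_{\theta_i}\|^2
\quad\text{for some }i .
\]
Under $\theta_0$ it rejects with probability at most $e^{C_3m-C_0^2m/8}$. Under
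any $\theta$ in the $i$th set, the $i$th statistic has mean at least
$\frac34\|y_{\theta_i}\|^2$, so the test accepts with probability at most
$e^{-C_0^2m/32}$. By Fubini's theorem, the expectation in the lemma is at most
\[
e^{-m}+e^{C_3m-C_0^2m/8}+e^{C_5m}\big(e^{-C_2m}+e^{-C_0^2m/32}\big).
\]
This is at most $4e^{-m}$ when $C_0$ is large.
\end{proof}

\section{Proof of Theorem \ref{thm:floor}}\label{app:floor}
By Theorems \ref{thm:lower} and \ref{thm:eig}, it suffices to prove that
$\mathcal R_n(E_N)\ge cK^{-\delta}$ for large $N$. By \eqref{eq:Phi} and
\eqref{eq:twopoint}, this follows if we find $\theta\in\F$ with
\begin{equation}\label{eq:goal}
\|\theta\|_1\ge cK^{-\delta},\qquad\sqrt n\,d_{E_N}(\theta,-\theta)\le1 .
\end{equation}

\begin{proof}[Proof in case (ii)]
Let $\ell=\lfloor R_DK\rfloor+1$ and $\theta=c_1\ell^{-\delta}\cos(\ell\vartheta)$,
with $c_1$ so small that $\theta\in\F$. Rotation by $\pi/\ell$ exchanges
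$G(\theta)$ and $G(-\theta)$. Their difference therefore contains only angular
frequencies that are odd multiples of $\ell$. These frequencies span a reducing
subspace of $-\Delta_D$, on which $-\Delta_D\ge\ell^2/R_D^2>K^2$. The difference
is thus orthogonal to $E_N$, and \eqref{eq:goal} holds.
\end{proof}

\begin{proof}[Proof in case (i)]
We show that, near the reference circle, the $N$ measurements depend on only
$O(K)$ numbers up to a negligible error.

Let $\gamma_*=\Phi(0)$ and $f_\theta=(\Phi(\theta)-\gamma_*)u_{\Phi(\theta)}$.
For $v\in E_N$ with $\|v\|\le1$, put $z=S_{\gamma_*}(\gamma_*v)$. Then
$\|z\|_{H^1(D)}\le C$, and Lemma \ref{lem:pde}(iii) gives
\begin{equation}\label{eq:dual}
\langle G(\theta)-G(0),v\rangle=\langle f_\theta,v-z\rangle,\qquad
-\nabla\cdot\mu\nabla z=\gamma_*(v-z).
\end{equation}
Choose an open coordinate rectangle $U\subset\mathcal Z$, centred at a point of
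the reference circle, on whose closure $\mu$ is smooth. Below, $\|\cdot\|_2$ is
the norm of $L^2(\mathcal Z,d\vartheta\,dt)$, and all estimates are uniform in
$v$. For $\lambda\ge1$, let $Q_\lambda$ be the projection onto the angular
frequencies of modulus greater than $\lambda K$.

\emph{Step 1: angular frequencies of $v$.} We have
$v=\eta(\sqrt{-\Delta_D}/K)v$. Extend $v$ by zero. Lemma \ref{lem:wave} and
duality give $\|v-\beta_K*v\|_2=O(K^{-j})$ for every $j$.

The function $\beta_K*v$ is a superposition of plane waves $e^{ik\cdot x}$ with
$|k|\le2K$ and total mass at most $CK$. Shifting $\vartheta$ by $\pm i$ shows
that the $\ell$th angular Fourier coefficient of such a wave is at most
$e^{CK-|\ell|}$ on $\mathcal Z$. Hence there is $\lambda_0$ such that
\begin{equation}\label{eq:vfreq}
\|Q_{\lambda_0}v\|_2=O(K^{-j})\quad\text{for every }j .
\end{equation}

Call a function $a$ on $\mathcal Z$ a \emph{multiplier} if
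$\partial_\vartheta^ia$ is bounded for every $i\ge0$. Then
$\|Q_1a\|_\infty=O(K^{-j})$ for every $j$. For any $y$, the product of
$(1-Q_1)a$ and $(1-Q_\lambda)y$ is annihilated by $Q_{\lambda+1}$. Therefore
\begin{equation}\label{eq:mult}
\|Q_{\lambda+1}(ay)\|_2\le C_a\|Q_\lambda y\|_2+C_{a,j}K^{-j}\|y\|_2 .
\end{equation}

\emph{Step 2: angular frequencies of $z$.} We claim that for every integer
$j\ge0$ and every $\zeta\in C_c^\infty(U)$ there is $\lambda$ with
\begin{equation}\label{eq:zfreq}
\|Q_\lambda(\zeta z)\|_2=O(K^{-j}).
\end{equation}
This is clear for $j=0$. The coordinates are conformal, so on $U$ the equation
in \eqref{eq:dual} reads
\[
\Delta z=-\nabla\log\mu\cdot\nabla z-r_0^2e^{2t}\mu^{-1}\gamma_*(v-z),
\]
with derivatives taken in $(\vartheta,t)$. Choose $\tilde\zeta\in C_c^\infty(U)$
equal to one on the support of $\zeta$. Since $\gamma_*$ depends only on $t$,
\[
\Delta(\zeta z)=\partial_\vartheta(a_1\tilde\zeta z)+\partial_t(a_2\tilde\zeta z)
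+a_3\tilde\zeta z+a_4v
\]
for fixed multipliers $a_1,\dots,a_4$ with compact support in $U$. Taking the
Fourier transform on $\T\times\R$ gives, for $K\ge1$,
\[
\|Q_\lambda(\zeta z)\|_2\le K^{-1}\Big(\sum_{i=1}^3
\|Q_\lambda(a_i\tilde\zeta z)\|_2+\|Q_\lambda(a_4v)\|_2\Big).
\]
By \eqref{eq:vfreq} and \eqref{eq:mult}, the claim for $j$ and $\tilde\zeta$
implies the claim for $j+1$ and $\zeta$.

\emph{Step 3: radial derivatives.} Since $\|\Delta_D^iv\|\le K^{2i}$, interior
regularity gives $\|v\|_{H^k(U)}\le C_kK^k$ for even $k$. We use the following
local estimate for transmission problems \cite[Theorem 4.20]{mclean}. Let
$U'\Subset U''\subset U$ be concentric rectangles, and let the subscript $\pm$
denote intersection with $\{\pm t>0\}$. If $-\nabla\cdot\mu\nabla z=F$ weakly in
$U''$, then
\[
\sum_\pm\|z\|_{H^{k+2}(U'_\pm)}\le C\Big(\|z\|_{H^1(U'')}
+\sum_\pm\|F\|_{H^k(U''_\pm)}\Big).
\]
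Here $F=\gamma_*(v-z)$, and $\gamma_*$ is constant on each side. Induction gives
$\|z\|_{H^k(U'_\pm)}\le C_{k,U'}K^k$ for all even $k$ and all $U'\Subset U$.

\emph{Step 4: approximation in dimension $O(K)$.} Fix an open arc $I$ and
$\zeta\in C_c^\infty(U)$ with $\zeta=1$ near $\overline I\times\{0\}$. Put
$y=\zeta(v-z)$ and $\tau=K^{1/2-\delta}$. Fix an integer $j>p$ and an even $k$
with $k(\delta-3/2)\ge j$. By \eqref{eq:vfreq}--\eqref{eq:zfreq}, there is
$\lambda\ge1$ with $\|Q_\lambda y\|_2\le CK^{-j}$.

On the annulus $\Sigma=\{|t|\le\tau\}$, let $P_1=1-Q_\lambda$. Let $P_2$ be the
orthogonal projection, in the variable $t$, onto the functions that are
polynomials of degree less than $k$ on each side of $t=0$. These projections
commute, and the range $X$ of $P_1P_2$ has dimension $\ell$ with
$K\le\ell\le CK$. Taylor's formula on each side and Step 3 give
\begin{equation}\label{eq:rank}
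\|y-P_1P_2y\|_{L^2(\Sigma)}\le\|Q_\lambda y\|_2+\|y-P_2y\|_{L^2(\Sigma)}
\le CK^{-j}+C(\tau K)^k\le CK^{-j}.
\end{equation}

Let $x_1,\dots,x_\ell$ be a basis of $X$, extended by zero. It does not depend
on $v$. Apply Lemma \ref{lem:bu} to the continuous map
$\theta\mapsto(\langle f_\theta,x_i\rangle)_{i\le\ell}$. We obtain $\theta\in\F$,
supported in $I$, with $\|\theta\|_1\ge cK^{-\delta}$ and
$\|\theta\|_\infty\le\tau$, such that $f_\theta-f_{-\theta}$ is orthogonal to
$X$ in $L^2(D)$.

The function $f_\theta-f_{-\theta}$ is bounded and supported in
$I\times[-\tau,\tau]$, where $\zeta=1$ for large $N$. By \eqref{eq:dual} and
\eqref{eq:rank},
\[
|\langle G(\theta)-G(-\theta),v\rangle|
=|\langle f_\theta-f_{-\theta},\,y-P_1P_2y\rangle|\le CK^{-j}.
\]
Taking the supremum over $v$ gives $d_{E_N}(\theta,-\theta)\le CK^{-j}$. Since
$\sqrt n\le CK^p$ and $j>p$, \eqref{eq:goal} holds for large $N$.
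\end{proof}

\begin{thebibliography}{99}
\bibitem{stuart} A.~M. Stuart. Inverse problems: a Bayesian perspective.
\emph{Acta Numer.}, 19:451--559, 2010.

\bibitem{monard} F.~Monard, R.~Nickl, and G.~P. Paternain. Consistent inversion
of noisy non-Abelian X-ray transforms. \emph{Comm. Pure Appl. Math.},
74:1045--1099, 2021.

\bibitem{nickl} R.~Nickl. \emph{Bayesian non-linear statistical inverse
problems}. EMS Press, 2023.

\bibitem{akrt} B.~M. Afkham, K.~Knudsen, A.~K. Rasmussen, and T.~Tarvainen. A
Bayesian approach for consistent reconstruction of inclusions.
arXiv:2308.13673, 2023.

\bibitem{kt} A.~P. Korostelev and A.~B. Tsybakov. \emph{Minimax theory of image
reconstruction}. Springer, 1993.

\bibitem{mt} E.~Mammen and A.~B. Tsybakov. Asymptotical minimax recovery of sets
with smooth boundaries. \emph{Ann. Statist.}, 23:502--524, 1995.

\bibitem{lg} M.~Li and S.~Ghosal. Bayesian detection of image boundaries.
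\emph{Ann. Statist.}, 45:2190--2217, 2017.

\bibitem{sm} N.~Syring and R.~Martin. Robust and rate-optimal Gibbs posterior
inference on the boundary of a noisy image. \emph{Ann. Statist.},
48:1498--1513, 2020.

\bibitem{ko} K.~Kim and I.~Ohn. Rate-optimal neural boundary detection from
unlabeled noisy images. arXiv:2606.00715, 2026.

\bibitem{cd} E.~J. Cand\`es and D.~L. Donoho. Recovering edges in ill-posed
inverse problems: optimality of curvelet frames. \emph{Ann. Statist.},
30:784--842, 2002.

\bibitem{gz} A.~Goldenshluger and A.~Zeevi. Recovering convex boundaries from
blurred and noisy observations. \emph{Ann. Statist.}, 34:1375--1394, 2006.

\bibitem{cdms} A.~Cohen, M.~Dolbeault, O.~Mula, and A.~Somacal. Nonlinear
approximation spaces for inverse problems. arXiv:2209.09314, 2022.

\bibitem{cms} A.~Cohen, O.~Mula, and A.~Somacal. High order recovery of
geometric interfaces from cell-average data. arXiv:2402.00946, 2024.

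\bibitem{oj} G.~Ongie and M.~Jacob. Off-the-grid recovery of piecewise constant
images from few Fourier samples. arXiv:1510.00384, 2015.

\bibitem{lyb} M.~Levinov, Y.~Yomdin, and D.~Batenkov. Algebraic reconstruction
of piecewise-smooth functions of two variables from Fourier data.
arXiv:2503.02254, 2025.

\bibitem{as} G.~S. Alberti and M.~Santacesaria. Infinite-dimensional inverse
problems with finite measurements. \emph{Arch. Ration. Mech. Anal.},
243:1--31, 2022.

\bibitem{aas} G.~S. Alberti, \'A.~Arroyo, and M.~Santacesaria. Inverse problems
on low-dimensional manifolds. arXiv:2009.00574, 2020.

\bibitem{cdav} E.~J. Cand\`es and M.~A. Davenport. How well can we estimate a
sparse vector? \emph{Appl. Comput. Harmon. Anal.}, 34:317--323, 2013.

\bibitem{cordoba} A.~C\'ordoba. The Kakeya maximal function and the spherical
summation multipliers. \emph{Amer. J. Math.}, 99:1--22, 1977.

\bibitem{gt} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic partial differential
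equations of second order}. Springer, second edition, 1983.

\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to nonparametric
estimation}. Springer, 2009.

\bibitem{kashin} B.~S. Kashin. Diameters of some finite-dimensional sets and
classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.},
41:334--351, 1977.

\bibitem{ll} W.~V. Li and W.~Linde. Approximation, metric entropy and small ball
estimates for Gaussian measures. \emph{Ann. Probab.}, 27:1556--1578, 1999.

\bibitem{royen} T.~Royen. A simple proof of the Gaussian correlation conjecture
extended to some multivariate gamma distributions. \emph{Far East J. Theor.
Stat.}, 48:139--145, 2014.

\bibitem{gn} E.~Gin\'e and R.~Nickl. \emph{Mathematical foundations of
infinite-dimensional statistical models}. Cambridge University Press, 2016.

\bibitem{ggv} S.~Ghosal, J.~K. Ghosh, and A.~W. van der Vaart. Convergence rates
of posterior distributions. \emph{Ann. Statist.}, 28:500--531, 2000.

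\bibitem{cgt} J.~Cheeger, M.~Gromov, and M.~Taylor. Finite propagation speed,
kernel estimates for functions of the Laplace operator, and the geometry of
complete Riemannian manifolds. \emph{J. Differential Geom.}, 17:15--53, 1982.

\bibitem{mclean} W.~McLean. \emph{Strongly elliptic systems and boundary
integral equations}. Cambridge University Press, 2000.
\end{thebibliography}

\end{document}
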